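# Near-Extremal Source Key Rates for Secure Storage over Graphs: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure storage over a graph, $K$ sources and a shared key are encoded into the nodes. Each edge discloses a prescribed set of $M$ sources, or none, and hides the rest. Li showed that if every node has a qualified edge and no common source, then the source key capacity $C$ is at most $1/M$. Equality holds exactly when there is no *conflict cycle*, meaning a cycle on which some source is prescribed exactly once. We ask how much is lost when conflict cycles exist but are long.

For every $N$-node graph whose conflict cycles have length at least $\ell$, we construct linear codes that give $MC\ge 1-O(\sqrt{M\log N\log\log N/\ell})$, for any number of sources. The exponent $1/2$ of $\ell$ is optimal, even for nonlinear codes: for every $\varepsilon>0$ and all large $\ell$, there are such graphs of size polynomial in $\ell$ with $MC\le 1-\ell^{-1/2-\varepsilon}$. For fixed $M$, the conflict length that guarantees a vanishing loss is determined up to a factor of order $\log\log N$.

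## I. Introduction

A secure storage system must let designated pairs of servers recover designated files while learning nothing about the others. It uses a random key to do so. The source key capacity is the best possible ratio of file size to key size.

The graph model for this problem is due to Li and Sun [2], who studied storage size. It extends conditional disclosure of secrets [3], [4] to many secrets. Li [1] studied key size and characterized the graphs that attain the extremal capacity $1/M$, under a condition on common sources. The criterion is checked one source at a time: no characteristic graph may contain an internal qualified edge. If the criterion fails even once, the converse in [1] shows that the capacity is below $1/M$ and the construction no longer applies.

A natural measure of how badly the criterion fails is the length of the shortest cycle that witnesses the failure. For one secret, unqualified path lengths appear in the converse bounds for linear schemes in [5]. Conflict distances play a similar role in index coding [6]. Cycles with a uniquely occurring color are studied in [7], [8], where high degree is shown to force a short one. We are not aware of an earlier achievable key rate in terms of this length that is independent of the number of sources.

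### Main Contributions

Call $1-MC$ the *loss*, and let $\ell$ be the length of the shortest conflict cycle. In this summary $M$ is fixed.

We first show that the loss of every graph is $O(\sqrt{\log N\log\log N/\ell})$, uniformly in $K$. The proof uses region growing [9], in the form due to Seymour [10], [11]. Applying that method to each source separately gives a loss proportional to $K$. We avoid this by charging all sources to one entropy budget.

Our main result is that the square root is necessary. One conflict cycle yields a lower bound of order $1/\ell$ on the loss. We construct graphs of polynomial size on which the sources interact and force a loss of $\ell^{-1/2-\varepsilon}$ for every code, linear or not. For $M=1$, each characteristic graph of the construction loses at most $4/\ell$. So the source-by-source test of [1] can underestimate the loss by a factor of nearly $\sqrt\ell$.

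Finally, a counting argument shows that no constant multiple of $\log N$ is a sufficient conflict length for a vanishing loss.

## II. Problem Statement and Definitions

Let $G=(\mathcal V,\mathcal E)$ be a simple graph with $N\ge2$ nodes, none of them isolated. Each edge $e$ has a label $f(e)\subseteq[K]$ of size $0$ or $M$. The sources $W_1,\dots,W_K\in\mathbb F_q^L$ and the key $Z\in\mathbb F_q^{L_Z}$ are uniform and independent. Write $W_A=(W_k)_{k\in A}$ and $W=W_{[K]}$.

A *secure storage code* stores at each node $v$ an arbitrary function $V_v$ of $(W,Z)$. Every edge $e=\{u,v\}$ must satisfy

$$\text{(Correctness)}\quad H(W_{f(e)}\mid V_u,V_v)=0,\qquad \text{(Security)}\quad I(V_u,V_v;W\mid W_{f(e)})=0.$$

The *source key capacity* $C(G)$ is the supremum of $L/L_Z$ over all field sizes, lengths and codes. Entropies are normalized so that $H(W_k)=1$.

### A. Graph Definitions

**Definition 1 (Characteristic Graph).** An edge $e$ is a *$k$-edge* if $k\in f(e)$, and is *qualified* if $f(e)\ne\emptyset$. The characteristic graph $G^{[k]}$ is the one-source instance on $(\mathcal V,\mathcal E)$ whose qualified edges are the $k$-edges.

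**Definition 2 (Conflict Length).** A *conflict cycle* is a cycle that contains exactly one $k$-edge for some $k$. The conflict length $\ell(G)$ is the least number of edges in a conflict cycle, or $\infty$ if there is none.

In the language of [1], a conflict cycle is an internal qualified edge of some $G^{[k]}$ together with an unqualified path joining its ends.

**Definition 3 (Fully Masked Graph).** A source is *common* at a node if it belongs to the label of every edge at that node. The graph is *fully masked* if every node has a qualified edge and no common source.

For fully masked graphs, [1, Theorem 2] gives $C(G)\le1/M$, with equality if and only if $\ell(G)=\infty$. Our converses concern these graphs. Some restriction is needed, because a node with only unqualified edges can store nothing, and a conflict cycle through it may cost nothing.

## III. Results

### A. Long Conflict Cycles Give Near-Extremal Rates

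**Theorem 1.** *Let $G$ be any graph with $N$ nodes, and let $\ell\le\ell(G)$ be a positive integer. Put $\Lambda=\ln(3N)\cdot\ln\log_2(3N)$. Then*

$$M\,C(G)\ \ge\ 1-36\sqrt{M\Lambda/\ell}.$$

*Whenever the right side is positive, a linear code achieves this bound.*

**Remark 1.** The bound does not involve $K$. When $\ell(G)=\infty$, letting $\ell\to\infty$ recovers the bound $C\ge 1/M$ of [1].

### B. The Square Root Is Necessary

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $\alpha$ with the following property. For all sufficiently large $\ell$ and every $M\ge1$, some fully masked graph $G$ satisfies*

$$N\le\ell^{\alpha},\qquad \ell(G)\ge\ell,\qquad M\,C(G)\le1-\ell^{-1/2-\varepsilon}.$$

*For $M=1$, the graph also satisfies $K\le\sqrt\ell$ and $C(G^{[k]})\ge1-4/\ell$ for every $k$.*

Theorems 1 and 2 together determine the worst-case exponent.

**Corollary 1.** *Fix $M$. Let $N=N(\ell)$ satisfy $\log N/\log\ell\to\infty$ and $\log N=\ell^{o(1)}$. The largest loss among fully masked graphs with at most $N$ nodes and conflict length at least $\ell$ is $\ell^{-1/2+o(1)}$.*

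**Remark 2.** The intuition for the exponent is as follows. In our construction, a code can absorb an error of about $1/\ell$ per source on each unqualified edge, at a total cost of about $K/\ell$. Or it can break the alignment along certain qualified paths of length about $K$, at a cost of about $1/K$. These costs balance at $K\approx\sqrt\ell$. The proof shows that no code does much better.

### C. Two Elementary Converses

**Theorem 3.**

*(a) If $G$ is fully masked and $\ell(G)<\infty$, then $1/C(G)\ge M+1/(\ell(G)-2)$.*

*(b) For all integers $M,s\ge1$ and $g\ge3$, some fully masked graph has $N\le3s2^g$, $\ell(G)\ge sg$ and $M\,C(G)\le1-1/(3s)$.*

**Remark 3.** For fixed $M$, the loss of fully masked graphs vanishes when $\ell(G)/(\log N\log\log N)\to\infty$. By part (b), with $s$ fixed and $g\to\infty$, the condition $\ell(G)\ge c\log N$ does not suffice for any constant $c$.

## IV. Proof of Theorem 1

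An *assignment* is a tuple of maps $c_1,\dots,c_K:\mathcal V\to[N]$. An edge $e=\{u,v\}$ is *good* for the assignment if $\{k:c_k(u)\ne c_k(v)\}=f(e)$, and *bad* otherwise. The construction in [1] starts from an assignment with no bad edges. We use many assignments, such that each edge is rarely bad.

### A. From Assignments to Codes

The next lemma combines the aligned code of [1], [2] with ramp secret sharing [12]. It then compresses the randomness by a generic linear map, as in secure network coding [13].

**Lemma 1 (Repairing Bad Edges).** *Let $\gamma<1/4$. Suppose that each edge is bad for at most $\gamma n$ of the assignments $c^1,\dots,c^n$. Then a linear code has rate at least $(1-4\gamma)/M$.*

*Proof.* **Code Construction.** Put $b=\lfloor\gamma n\rfloor$ and $L=n-2b$. Take a prime $q>\max\{N,K,n,2Mb|\mathcal E|\}$. Let $P_k$ be the polynomial of degree less than $n-b$ whose lowest $b$ coefficients form a uniform vector $R_k$ and whose other coefficients form $W_k$. For now the $R_k$ are independent.

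Let $\mathbf h_k=(1,k,\dots,k^{M-1})^{\mathsf T}$, and let $Z^1,\dots,Z^n\in\mathbb F_q^M$ be independent uniform keys. Node $v$ stores

$$V_v^s=Z^s+\sum_{k}c_k^s(v)\,P_k(s)\,\mathbf h_k,\qquad s\in[n].$$

**Correctness.** Fix $e=\{u,v\}$. Any $M$ of the vectors $\mathbf h_k$ are linearly independent. So if $e$ is good for $c^s$, the difference $V_u^s-V_v^s$ is an injective function of $(P_k(s))_{k\in f(e)}$. This holds for at least $n-b$ values of $s$, which determine $P_k$ for every $k\in f(e)$.

**Security.** The symbol $V_u$ is uniform and independent of $W$ and $R=(R_k)_k$, so it suffices to examine $V_u-V_v$. This difference is a function of $(P_k)_{k\in f(e)}$ and of the values $P_k(s)$ with $k\notin f(e)$ and $e$ bad for $c^s$. There are at most $b$ such $s$. These values are therefore jointly uniform given $W$ and $(R_k)_{k\in f(e)}$. Hence the law of the difference given $W$ depends only on $W_{f(e)}$.

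**Key Size.** Write $V_u-V_v=A_eW+B_eR$. The rows of $B_e$ from good indices involve only $(R_k)_{k\in f(e)}$, and there are at most $Mb$ other rows. Thus $\operatorname{rank}B_e\le2Mb$.

Consider matrices $\Psi\in\mathbb F_q^{Kb\times2Mb}$. For each $e$, some minor of $B_e\Psi$ of order $\operatorname{rank}B_e$ is a nonzero polynomial in the entries of $\Psi$. The product of these minors has degree less than $q$, so it is nonzero at some $\Psi$. For this choice, $B_e\Psi$ and $B_e$ have the same column space for every $e$.

Replace $R$ by $\Psi R'$, with $R'$ uniform in $\mathbb F_q^{2Mb}$. The law of $(V_u,V_v)$ given $W$ is unchanged on every edge. The rate is now

$$\frac{n-2b}{M(n+2b)}\ge\frac{1-4\gamma}{M}.\qquad\blacksquare$$

### B. Finding the Assignments

Put $\rho=\sqrt{M\Lambda/\ell}$. We may assume $\rho<1/36$, since otherwise the theorem is trivial. Define

$$\lambda=\frac{6}{\ell}\ln\log_2(3N),\qquad r=\lfloor(\ell-2)/2\rfloor.$$

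Then $r\ge\ell/3$ and $\lambda\ln(3N)\le1$.

Fix a probability distribution $w$ on $\mathcal E$. Give node $v$ the volume $\pi(v)=1/N+\sum_{e\ni v}w(e)$, so that $\pi(\mathcal V)=3$. For a partition $\mathcal P$ of a set $S\subseteq\mathcal V$, define

$$\Phi(\mathcal P)=\sum_{B\in\mathcal P}\pi(B)\ln\frac{\pi(S)}{\pi(B)}\ \le\ 3\ln(3N).$$

Replacing one part by a partition $\mathcal Q$ of that part increases $\Phi$ by exactly $\Phi(\mathcal Q)$.

**Lemma 2 (Region Growing, after [10], [11]).** *For each nonempty $S\subseteq\mathcal V$ and each $k$, there is a partition $\mathcal P_k(S)$ of $S$ with two properties. No part contains a $k$-edge. The edges that join different parts and are not $k$-edges have total weight at most $\lambda\Phi(\mathcal P_k(S))$.*

*Proof.* Use induction on $|S|$. If $S$ contains no $k$-edge, take $\{S\}$.

Otherwise let $G'$ be the subgraph induced on $S$ with its $k$-edges deleted. The ends of a $k$-edge in $S$ are at distance at least $\ell-1>2r$ in $G'$. So the ball of radius $r$ around one of them has volume at most $\pi(S)/2$. Let $B_i$ be the ball of radius $i\le r$ around that end, and put

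$$y_i=\ln\frac{\pi(S)}{\pi(B_i)}\in[\ln2,\ln(3N)].$$

For $i<r$, the edges of $G'$ leaving $B_i$ have weight at most $\pi(B_{i+1})-\pi(B_i)$. Suppose their weight exceeds $\lambda\pi(B_i)y_i$ for every $i<r$. Since $\lambda y_i\le1$, we get

$$y_{i+1}<y_i-\ln(1+\lambda y_i)\le(1-\lambda/2)y_i.$$

Then $y_r<e^{-\lambda r/2}\ln(3N)\le\ln2$, a contradiction.

So for some $i$ the edges of $G'$ leaving $B_i$ have weight at most $\lambda\Phi(\{B_i,S\setminus B_i\})$. Apply the induction hypothesis to both sets and use the additivity of $\Phi$. $\blacksquare$

**Lemma 3 (One Budget for All Sources).** *There is an assignment whose bad edges have total weight at most $9\rho$.*

*Proof.* Put $\theta=\sqrt{M\lambda/(3\ln(3N))}$. Let $w_k(S)$ be the weight of the $k$-edges inside $S$. Start with the single cluster $\mathcal V$. Whenever a cluster $S$ and a source $k$ satisfy

$$w_k(S)<\theta\,\Phi(\mathcal P_k(S)),\tag{1}$$

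replace $S$ by the parts of $\mathcal P_k(S)$.

Each step is a proper refinement, so the process stops. A step separates edges of weight at most $(\theta+\lambda)\Phi(\mathcal P_k(S))$. By additivity, the edges between final clusters have weight at most $3(\theta+\lambda)\ln(3N)$.

For each $k$, number the parts of all the partitions $\mathcal P_k(S)$, where $S$ runs over the final clusters. Let $c_k(v)$ be the number of the part containing $v$. An edge inside a final cluster $S$ is bad only if, for some $k$, it is not a $k$-edge and $\mathcal P_k(S)$ separates its ends. Since (1) now fails everywhere, these edges have weight at most

$$\sum_{S,k}\lambda\,\Phi(\mathcal P_k(S))\le\frac\lambda\theta\sum_{S,k}w_k(S)\le\frac{M\lambda}\theta.$$

The total bad weight is at most $2\sqrt{3M\lambda\ln(3N)}+3\lambda\ln(3N)\le2\sqrt{18}\,\rho+18\rho^2\le9\rho$. $\blacksquare$

Lemma 3 holds for every $w$. By the minimax theorem, some distribution on assignments makes each edge bad with probability at most $9\rho$. The game has a finite zero-one matrix, so this distribution can be taken rational. List the assignments with the corresponding multiplicities and apply Lemma 1 with $\gamma=9\rho$. This proves Theorem 1.

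## V. Proof of Theorem 2

It suffices to treat $M=1$. To obtain general $M$, replace each source in every label by $M$ sources of its own. This preserves the conflict length and the fully masked property. A code for the new graph with source length $L$ is a code for the old graph with source length $ML$.

We begin with a lemma that holds for all $M$ and is used again in Section VI. It is a quantitative form of the alignment lemmas in [1].

**Lemma 4 (Approximate Alignment).** *Take any code on a fully masked graph, and put $\eta=L_Z/L-M$. Each $V_v$ is independent of $W$ and satisfies $M\le H(V_v)\le M+\eta$. Each edge $e=\{u,v\}$ satisfies $H(V_v\mid V_u,W_{f(e)})\le\eta$.*

*Proof.* For each $k$, some edge at $v$ is not a $k$-edge. By security, the law of $V_v$ given $W=w$ does not depend on $w_k$. Hence it does not depend on $w$ at all.

For a qualified edge $e=\{u,v\}$, we then have

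$$M=I(W_{f(e)};V_v\mid V_u)\le H(V_v)=H(V_v\mid W)\le M+\eta.$$

For any edge, security gives $H(V_v\mid V_u,W_{f(e)})=H(V_v\mid V_u,W)\le H(Z)-H(V_u\mid W)\le\eta$. $\blacksquare$

### A. Graph Construction

**Parameters.** For integers $p\ge1$ and $b\ge2$, set

$$m=(p+1)^pb^p+1,\qquad t=(2p+3)b^{p+1},\qquad \kappa=(2p+3)b\,\bigl(p(p+1)b^2+1\bigr)(3^p+1).$$

As $b\to\infty$, the ratio $\log(m\kappa)/\log(mt)$ tends to $(p+3)/(2p+1)$. So we can fix $p$ and then $b$ such that

$$m<t,\qquad m\kappa\le(mt)^{1/2+\varepsilon/2}.\tag{2}$$

All implied constants below depend only on $p$ and $b$.

Let $\Omega=[m]\times\{0,\dots,t-1\}$, with *columns* $\Omega_i=\{i\}\times\{0,\dots,t-1\}$. Let $J$ be a large integer and put $T=t^J$. There are *main sources* indexed by $[m]^J$, *auxiliary sources* indexed by $\Omega$, and two more sources $\circ$ and $*$. Thus $K=m^J+mt+2$. Vectors have one coordinate per source, and $\mathbf 1_A$ is the indicator vector of a set $A$ of sources.

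**Points.** A *level-$h$ group* is the set of main sources $k=(k_1,\dots,k_J)$ with prescribed values of $k_{h+1},\dots,k_J$. A level-$(h+1)$ group $\Gamma$ splits into level-$h$ groups $\Gamma_1,\dots,\Gamma_m$ according to $k_{h+1}$.

For $\mathbf j^1,\dots,\mathbf j^h\in\{0,\dots,t-1\}^m$, let $x^h$ be the vector supported on the main sources with

$$x^h_k=\sum_{r=1}^h j^r_{k_r}\,t^{J-r}.$$

Given $0\le h<J$, such a vector $x^h$, and a level-$(h+1)$ group $\Gamma$, put $\mathbf a_i=t^{J-h-1}\mathbf 1_{\Gamma_i}$. The corresponding *cell*, with base $x^h$, consists of the vectors

$$x^h+\sum_{i=1}^m j_i\mathbf a_i+T\mathbf 1_A,\qquad j_i\in\{0,\dots,t\},\quad A\subseteq\Omega\cup\{\circ\}.$$

Let $\mathcal X$ be the union of all cells, and call its elements *points*. Their coordinates lie in $\{0,\dots,T\}$, and

$$|\mathcal X|\le J\,t^{mJ}m^J(t+1)^m2^{mt+1}=e^{O(J)}.$$

**Edges.** Every node will have a position in $\mathbb R^K$. Start with one node at each point. For each unordered pair of distinct points $x,y$, add the following, always using new interior nodes.

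1. Add a path from $x$ to $y$ that handles the differing coordinates one at a time. Coordinate $k$ moves from $x_k$ to $2T$ and then to $y_k$, along two $k$-edges.
2. If $\|x-y\|_\infty\le1$, add a path of $K$ unqualified edges whose nodes are equally spaced between $x$ and $y$.
3. If $x-y=\pm T\mathbf 1_{\{k\}}$, add the $k$-edge $\{x,y\}$.

Finally, take a second copy of this graph, translated by $T\mathbf 1_{\{*\}}$. Join each node to its copy by a $*$-edge. The result $G$ is fully masked and has $N\le3K|\mathcal X|^2$ nodes.

**Conflict Length and Size.** Coordinate $k$ changes by at least $T$ along a $k$-edge, and by at most $1/K$ along any other edge. Hence $\ell(G)>KT$.

Choose the least $J$ with $KT\ge\ell$. For large $\ell$,

$$(mt)^J\le KT\le mt\,\ell.\tag{3}$$

So $N\le\ell^\alpha$ for a constant $\alpha$. Since $m<t$, we also have $K\le\sqrt\ell$ for large $\ell$.

**Characteristic Graphs.** Let $v_k$ be the $k$-th coordinate of the position of node $v$. It is a multiple of $1/K$. For $G^{[k]}$, use the assignments

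$$v\mapsto1+\left\lfloor\frac{Kv_k+s}{KT}\right\rfloor,\qquad s=0,\dots,KT-1.$$

A $k$-edge is never bad, and any other edge is bad at most once. Lemma 1 gives $C(G^{[k]})\ge1-4/\ell$.

It remains to bound $C(G)$.

### B. Rectangles

Fix any code on $G$. Put $\eta=L_Z/L-1$ and $\delta=2K\eta$. For points $x,y$, write $D(x,y)=H(V_y\mid V_x)$. Summing Lemma 4 along the paths of types 1 and 2 gives

$$H(V_y\mid V_x,W_A)\le\delta\quad\text{if $x$ and $y$ agree outside $A$},\tag{4}$$

$$D(x,y)\le\delta\quad\text{if }\|x-y\|_\infty\le1.\tag{5}$$

A *rectangle* consists of points $x$, $x+\mathbf d$, $x+\mathbf d'$, $x+\mathbf d+\mathbf d'$, where $\mathbf d$ and $\mathbf d'$ have disjoint supports. In an additive code, opposite sides of a rectangle have equal differences. Every code retains an entropic form of this property.

**Lemma 5 (Rectangles).** *In a rectangle, the entropy of any corner's coded symbol given the other three is at most $4\delta$. Moreover,*

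$$D(x,x+\mathbf d)\le D(x+\mathbf d',x+\mathbf d+\mathbf d')+3\delta.$$

*Proof.* Let $A,B$ be the supports of $\mathbf d,\mathbf d'$. Call the four coded symbols $V_{00},V_{10},V_{01},V_{11}$, in the order listed, and put $E=(V_{00},V_{10},V_{01})$. By Lemma 4, $W_A$ and $W_B$ are independent given $V_{00}$. So (4) gives

$$I(W_A;W_B\mid E)\le I(W_A,V_{10};W_B,V_{01}\mid V_{00})\le2\delta.$$

Therefore

$$H(V_{11}\mid E)\le H(V_{11}\mid E,W_A)+H(V_{11}\mid E,W_B)+I(W_A;W_B\mid E)\le4\delta.$$

The other corners are symmetric.

Similarly, $I(V_{10};W_B\mid V_{00})\le\delta$. Hence

$$H(V_{10}\mid V_{00})\le\delta+H(V_{01}\mid V_{00},W_B)+H(V_{11}\mid V_{01})+H(V_{10}\mid V_{11},W_B).$$

By (4), the right side is at most $H(V_{11}\mid V_{01})+3\delta$. $\blacksquare$

From now on, $\xi\lesssim\xi'$ means $\xi\le\xi'+O(\delta)$, and $X\to Y$ means $H(Y\mid X)\lesssim0$.

### C. An Inequality for Formal Sums

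A *transversal* is a subset of $\Omega$ with at most one element in each column. It is *full* if it has $m$ elements.

In the next lemma, $\Sigma_A$ behaves like a sum of variables indexed by $A$, although no group is assumed. Variables within a column may be arbitrarily dependent. Related inequalities in groups appear in [14], [15] for independent summands, and in [16, Lemma 1.1] for two dependent summands. We weaken the dependence by conditioning on a few random partial sums, following the pinning idea of [17], [18].

**Lemma 6 (Columns and Transversals).** *Let $R$ and $(\Sigma_A)_{A\subseteq\Omega}$ be finite random variables with $H(\Sigma_\emptyset\mid R)=0$. Put $F_i=(\Sigma_A)_{A\subseteq\Omega_i}$. Assume:*

*(i) For disjoint $A,B$, each of $\Sigma_A,\Sigma_B,\Sigma_{A\cup B}$ has entropy $O(\delta)$ given $R$ and the other two.*

*(ii) $\sum_iH(F_i\mid R)\lesssim H(F_1,\dots,F_m\mid R)$.*

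*Let $g$ be the average of $H(\Sigma_U\mid R)$ over full transversals $U$. Then*

$$\frac1m\sum_{i=1}^m H(\Sigma_{\Omega_i}\mid R)\lesssim\kappa g.$$

*Proof.* All entropies are conditional on $R$, which we omit. We write the argument for $\delta=0$. The hypotheses enter only through claims that certain conditional entropies or conditional mutual informations vanish. For general $\delta$, the chain rule bounds each of these by $O(\delta)$. The number of steps and all coefficients are bounded in terms of $p,b$, so the total error is $O(\delta)$.

**Step 1: Adding one block.** Let $A\subseteq\Omega_i$. Let $U$ be a transversal that avoids $\Omega_i$, and let $P$ be a subtuple of $F_i$. By (i), $\Sigma_U$ is determined by the $F_{i'}$ of the columns that $U$ meets. By (ii), it is independent of $F_i$. Hence

$$\nu_P(A,U):=H(\Sigma_{A\cup U}\mid P)-H(\Sigma_U)=I(\Sigma_A;\Sigma_{A\cup U}\mid P)=I(F_i;\Sigma_{A\cup U}\mid P).\tag{6}$$

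This quantity is nonnegative and does not increase when $P$ is enlarged. Nonnegativity shows that enlarging a transversal $U$ cannot decrease $H(\Sigma_U)$. So $\mathbb E\,H(\Sigma_U)\le g$ for a uniform transversal of any fixed size.

Now let $A,B\subseteq\Omega_i$ be disjoint. Let $U,U'$ be transversals on disjoint sets of columns other than $i$. We claim that

$$\nu_P(A\cup B,U\cup U')\le\nu_P(A,U\cup U')+\nu_P(B,U')+I(\Sigma_B;\Sigma_{A\cup U}\mid P).\tag{7}$$

Put $X=\Sigma_{A\cup U}$, $Y=\Sigma_{B\cup U'}$ and $S=\Sigma_{A\cup B\cup U\cup U'}$. By (i),

$$H(S\mid P)=H(S\mid\Sigma_B,P)+I(\Sigma_B;S\mid P)\le H(\Sigma_{A\cup U\cup U'}\mid P)+I(\Sigma_B;X,Y\mid P).$$

Also $I(X;Y\mid\Sigma_B,P)=I(X;\Sigma_{U'}\mid\Sigma_B,P)=0$. So the last term above is at most $I(\Sigma_B;X\mid P)+I(\Sigma_B;Y\mid P)$. Subtracting $H(\Sigma_{U\cup U'})$ proves (7).

**Step 2: Averaging.** Let $\sigma$ be a list of positive integers, with sum $|\sigma|$. Choose a uniform column $i$. Within it, choose uniformly a family of disjoint sets: a set $A$ of size $a$, and one *pinned* set for each size in $\sigma$. Let $P$ list the variables $\Sigma_B$ of the pinned sets $B$. Independently, choose a uniform transversal $U$ of size $n$ that avoids column $i$. Define

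$$\nu_\sigma(a,n)=\mathbb E\,\nu_P(A,U).$$

Extending $\sigma$ cannot increase this average. We also have

$$\nu_\sigma(a,0)\le\nu_\sigma(a,n)+g,\qquad \nu_\emptyset(1,n)\le\frac g{n+1}.\tag{8}$$

The first bound follows from $H(\Sigma_A\mid P)=H(\Sigma_{A\cup U}\mid P,\Sigma_U)\le H(\Sigma_{A\cup U}\mid P)$. For the second, independence gives $\sum_{\omega\in U}I(\Sigma_{\{\omega\}};\Sigma_U)\le H(\Sigma_U)$. Average this over transversals of size $n+1$.

**Step 3: Pinning.** Fix $a$, and put $\mu_\sigma(n)=\max_{1\le l\le b}\nu_\sigma(la,n)$. Suppose $|\sigma|+b^2a+ba\le t$ and $n+n'\le m-1$. We show that appending fewer than $b^2$ copies of $a$ to $\sigma$ can give a list $\sigma'$ with

$$\mu_{\sigma'}(n+n')\le b\,\nu_\sigma(a,n')+\mu_\sigma(n)/b.\tag{9}$$

Let $\iota(l,d)$ be the average of $I(\Sigma_B;\Sigma_{A\cup U}\mid P)$ with $|A|=la$, $|B|=a$ and $|U|=n$. Here the pinned sizes are $\sigma$ followed by $d$ copies of $a$, and all sets in the column are disjoint.

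The set $B$ and the $d$ new pinned sets are exchangeable. The chain rule and the last expression in (6) therefore give

$$\sum_{d=0}^{b^2-1}\iota(l,d)\le\nu_\sigma(la,n).$$

So some $d<b^2$ satisfies $\sum_{l=1}^{b-1}\iota(l,d)\le\mu_\sigma(n)/b$. Use this $d$ to define $\sigma'$. Averaging (7) gives, for $0\le l<b$,

$$\nu_{\sigma'}((l+1)a,n+n')\le\nu_{\sigma'}(la,n+n')+\nu_\sigma(a,n')+\iota(l,d).$$

For $l=0$, the first and last terms on the right vanish. Summing over $l$ proves (9).

**Step 4: Growing the blocks.** For $0\le r\le p$, put $n_r=(p+1)^rb^p$ and $\beta_r=(3b)^rb^{-p}g$. We construct lists $\sigma_0,\dots,\sigma_p$ such that

$$\nu_{\sigma_r}(b^r,n_r)\le\beta_r.\tag{10}$$

Each $\sigma_{r+1}$ extends $\sigma_r$ by at most $(p+1)b^2$ copies of $b^r$. By (8), we can take $\sigma_0=\emptyset$.

Given $\sigma_r$ with $r<p$, set $a=b^r$. By (i) and (8),

$$\mu_{\sigma_r}(0)\le b\,\nu_{\sigma_r}(a,0)\le b(\beta_r+g).$$

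Apply (9) with $n'=n_r$ and $n=0,n_r,\dots,pn_r$ in turn. The resulting list $\sigma_{r+1}$ satisfies

$$\nu_{\sigma_{r+1}}(b^{r+1},n_{r+1})\le2b\beta_r+b^{-p}(\beta_r+g)\le(2b+2)\beta_r\le\beta_{r+1}.$$

The size conditions of Step 3 hold throughout, because $|\sigma|+b^2a\le2(p+1)b^{p+1}$, $ba\le b^p$ and $n_p=m-1$.

**Step 5: Paying for the pins.** By (8) and (10), $\nu_{\sigma_r}(b^r,0)\le(3^p+1)g$ for all $r\le p$. This bounds the average entropy of each pinned variable given the earlier ones. With $r=p$, it also bounds $\mathbb E\,H(\Sigma_A\mid P)$ for $|A|=b^p$.

There are at most $p(p+1)b^2$ pinned sets. Thus

$$\mathbb E\,H(\Sigma_A)\le\mathbb E\,H(P,\Sigma_A)\le\bigl(p(p+1)b^2+1\bigr)(3^p+1)g.$$

Partition a uniform column at random into $(2p+3)b$ sets of size $b^p$, and apply (i). This gives the bound $\kappa g$. $\blacksquare$

### D. The Inequality in One Cell

Consider a cell with base $x$ and step vectors $\mathbf a_1,\dots,\mathbf a_m$. Put $\mathbf a=\sum_i\mathbf a_i$. For $\mathbf j\in\{0,\dots,t-1\}^m$, put $y_{\mathbf j}=x+\sum_ij_i\mathbf a_i$. We compare a long move of one group with a short move of all $m$ groups.

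**Lemma 7 (Long and Short Moves).** *With $\mathbf j$ uniform,*

$$\frac1m\sum_{i=1}^mD(x,x+t\mathbf a_i)\lesssim\kappa\,\mathbb E\,D(y_{\mathbf j},y_{\mathbf j}+\mathbf a).$$

*Proof.* We tie the $j$-th step of group $i$ to the auxiliary source $(i,j)$. Define

$$z_{i,0}=x,\qquad z_{i,j+1}=z_{i,j}+\mathbf a_i+T\mathbf 1_{\{(i,j)\}}\quad(0\le j<t).$$

Put

$$R_i=(V_{z_{i,1}},\dots,V_{z_{i,t}}),\qquad R=(V_x,R_1,\dots,R_m),\qquad \Sigma_A=V_{x+T\mathbf 1_A}\quad(A\subseteq\Omega).$$

Every point used below lies in the cell. We verify the hypotheses of Lemma 6 and then compare its two sides with $D$.

**Hypotheses.** Clearly $H(\Sigma_\emptyset\mid R)=0$. Hypothesis (i) is Lemma 5, since $R$ contains $V_x$.

For (ii), let $Q_i$ be the union of $\Omega_i$ and the support of $\mathbf a_i$. By (4), $(V_x,W_{Q_i})\to(R_i,F_i)$. The $W_{Q_i}$ are independent given $V_x$. Hence

$$\sum_iH(R_i,F_i\mid V_x)\lesssim H(R,F_1,\dots,F_m\mid V_x).$$

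Subtract $\sum_iH(R_i\mid V_x)\ge H(R\mid V_x)$, and use $H(F_i\mid R)\le H(F_i\mid V_x,R_i)$. This gives (ii).

**Columns.** Let $W'$ denote all main sources. By (4), $(R,W')\to V_{z_{i,j}+\mathbf a_i}$ for $j<t$. The point $z_{i,j}+\mathbf a_i$ is joined to $z_{i,j+1}$ by an $(i,j)$-edge of type 3. So $(R,W')\to W_\Omega$, which gives $mt\lesssim H(R\mid V_x,W')$.

Lemma 4 gives $H(R\mid V_x)\le mt(1+\eta)$. Thus $I(R;W'\mid V_x)\lesssim0$. Since $(V_x,W')\to V_{x+t\mathbf a_i}$, we obtain

$$D(x,x+t\mathbf a_i)\lesssim H(V_{x+t\mathbf a_i}\mid R)\lesssim H(\Sigma_{\Omega_i}\mid R).\tag{11}$$

The last step applies Lemma 5 to the rectangle $x$, $x+t\mathbf a_i$, $x+T\mathbf 1_{\Omega_i}$, $z_{i,t}$.

**Transversals.** Fix $\mathbf j$, and let $U=\{(i,j_i):i\in[m]\}$. Define

$$y^0=y=y_{\mathbf j}+T\mathbf 1_{\{\circ\}},\qquad y^i=y^{i-1}+\mathbf a_i+T\mathbf 1_{\{(i,j_i)\}}\quad(i\in[m]).$$

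The points $y^{i-1}$ and $z_{i,j_i}$ agree on the support of $\mathbf a_i$ and on coordinate $(i,j_i)$. So $z_{i,j_i}$, $z_{i,j_i+1}$, $y^{i-1}$, $y^i$ form a rectangle. Applying Lemma 5 for each $i$ in turn gives $(R,V_y)\to V_{y^m}$.

Since $y^m=y+\mathbf a+T\mathbf 1_U$, the points $x$, $x+T\mathbf 1_U$, $y+\mathbf a$, $y^m$ also form a rectangle. Thus $(R,V_y,V_{y+\mathbf a})\to\Sigma_U$. With the second part of Lemma 5, this yields

$$H(\Sigma_U\mid R,V_y)\lesssim D(y,y+\mathbf a)\lesssim D(y_{\mathbf j},y_{\mathbf j}+\mathbf a).$$

It remains to remove the conditioning on $V_y$. Let $W''$ denote all sources other than $\circ$. By (4), $(V_x,W'')\to(R,\Sigma_U,V_{y_{\mathbf j}})$. The pair $\{y_{\mathbf j},y\}$ is a $\circ$-edge, so $1\lesssim H(V_y\mid V_x,W'')$. As $H(V_y)\le1+\eta$, we get $I(V_y;R,\Sigma_U)\lesssim I(V_y;V_x,W'')\lesssim0$. Therefore

$$H(\Sigma_U\mid R)\lesssim D(y_{\mathbf j},y_{\mathbf j}+\mathbf a).\tag{12}$$

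Combining (11), Lemma 6 and (12) proves the claim. $\blacksquare$

### E. Completing the Converse

For $0\le h\le J$, define

$$\Delta_h=\mathbb E\,D\bigl(x^h,\ x^h+t^{J-h}\mathbf 1_\Gamma\bigr).$$

The average is over independent uniform choices of $\mathbf j^1,\dots,\mathbf j^h$ and of a level-$h$ group $\Gamma$. Both arguments of $D$ are points. For $h<J$ they lie in a cell with base $x^h$, and for $h=J$ they lie in the cell with base $x^{J-1}$.

For $h=0$, the two points are joined by a qualified edge of type 3, so $\Delta_0\ge1$. For $h=J$, inequality (5) gives $\Delta_J\le\delta$.

For $h<J$, apply Lemma 7 to the cell of $x^h$ and a level-$(h+1)$ group $\Gamma$, with $\mathbf j=\mathbf j^{h+1}$. The point $y_{\mathbf j}$ agrees with $x^{h+1}$ on $\Gamma$, which is the support of $\mathbf a$. So Lemma 5 gives

$$D(y_{\mathbf j},y_{\mathbf j}+\mathbf a)\le D(x^{h+1},x^{h+1}+\mathbf a)+3\delta.$$

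Averaging yields $\Delta_h\le\kappa\Delta_{h+1}+O(\delta)$, with a constant independent of $h$ and $J$. Since $\kappa\ge2$, iteration gives

$$1\le\Delta_0=O(\kappa^J\delta)=O\bigl((m\kappa)^J\eta\bigr).$$

By (2) and (3), every code satisfies $\eta\ge c\,\ell^{-1/2-\varepsilon/2}$, where $c>0$ depends only on $p,b$. Its rate is $1/(1+\eta)$. Hence $C(G)\le1-\ell^{-1/2-\varepsilon}$ for all sufficiently large $\ell$. This proves Theorem 2.

## VI. Proof of Theorem 3

**Part (a).** Let $u_1,\dots,u_\ell$ be a shortest conflict cycle, with $\{u_\ell,u_1\}$ its only $k$-edge. Let $W'$ denote all sources other than $W_k$. Security on $\{u_1,u_2\}$, correctness on $\{u_\ell,u_1\}$ and Lemma 4 give

$$1=H(W_k\mid V_{u_1},V_{u_2},W')\le\sum_{i=3}^{\ell}H(V_{u_i}\mid V_{u_{i-1}},W')\le(\ell-2)(L_Z/L-M).$$

**Part (b).** As in Section V, it suffices to take $M=1$. Erdős and Sachs [19] proved that there is a cubic graph of girth at least $g$ on some number $n\le2^{g+1}$ of vertices. Replace each of its edges by a path of $s$ edges, and give every resulting edge its own source.

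The graph is fully masked and has conflict length at least $sg$. It has $K=3sn/2$ sources and $N=K-n/2$ nodes. All sources can be recovered from the nodes together, so Lemma 4 gives $K\le N\,L_Z/L$. Thus $C\le N/K=1-1/(3s)$. $\blacksquare$

## VII. Discussion

For fixed $M$, the extremal rate of [1] is nearly achievable on every graph whose conflict cycles are much longer than $\log N\log\log N$, however many sources there are. For graphs of the sizes in Corollary 1, the worst-case loss is $\ell^{-1/2+o(1)}$. Linear codes attain this exponent, and nonlinear codes cannot improve it.

Three gaps remain. We do not know whether the factor $\log\log N$ in Theorem 1 is needed, or whether its dependence on $M$ is needed. When $\ell$ is a fixed power of $\log N$, our bounds do not match. Finally, Theorem 2 uses a growing number of sources, so it does not determine the worst-case loss for fixed $K$.
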